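# EKELAND'S VARIATIONAL PRINCIPLE IN SET OPTIMIZATION WITHOUT TRANSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ekeland's principle for bounded set-valued maps into $\mathbb R^m$, $m\ge2$, compared by the lower set-less relation of a variable domination structure whose sets contain $\mathbb R^m_+$. Transitivity is replaced by the absence of improving cycles. Under a completeness and semicontinuity assumption, we determine which costs $\varphi(q(x,u))$, with $q$ a quasimetric, guarantee the principle. For uniformly pointed and uniformly continuous structures, the classical linear cost suffices if the image sets have boundedly many points. For $m\ge3$ it fails for a Lipschitz compact-valued map on a half-line, and the exact condition for arbitrary image sets is $\varphi(s)/s\to\infty$ as $s\downarrow0$. For general structures the exact condition is $\varphi(s)(\log\frac1s)^{1/(m-1)}\to\infty$. In that case we also find the exact conditions for convex image sets and for image sets of bounded cardinality.

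**Keywords.** Acyclic preferences; Domination structures; Metric entropy; Set optimization; Variational principles.

**2020 Mathematics Subject Classification.** 49J53, 58E30, 90C29.

## 1. INTRODUCTION

In set optimization one minimizes a map $F:X\rightrightarrows Y$ by comparing whole image sets. Combining Kuroiwa's lower set-less relation [15] with a domination structure $\mathscr D$ in the spirit of Yu [19], one regards $u$ as at least as good as $x$ when $F(x)\subseteq F(u)+\mathscr D(x)$. A variational principle of Ekeland's type [9] produces a point that cannot be improved once moving has a small cost. In behavioral models such a point is called a trap [1, 5].

For a constant ordering cone, principles of this kind were proved by Ha [11] and developed in [12, 13, 17]. For variable structures and vector criteria, see [2, 3, 4]. Bao and Soubeyran [5] treated set relations with a variable structure, in order to model a worker whose priorities change as he changes jobs. They assume that
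$$F(x)\subseteq F(u)+\mathscr D(x)\ \Longrightarrow\ \mathscr D(u)+\mathscr D(x)\subseteq\mathscr D(x).\tag{1.1}$$
This makes the relation transitive. It also forces $\mathscr D(u)\subseteq\mathscr D(x)$ after every improvement, so domination sets may shrink but cannot turn.

On compact spaces transitivity is unnecessary: by the theorem of Bergstrom [6] and Walker [18], acyclicity and semicontinuity already give optimal elements. Ekeland's principle is the substitute for compactness in complete spaces. Our objective is to find out whether it also survives under acyclicity alone.

We take $Y=\mathbb R^m$ with $m\ge2$, $F$ bounded, and $\mathscr D(x)\supseteq\mathbb R^m_+$. A move from $x$ to $u$ costs $\varepsilon\varphi(q(x,u))$. We call $\mathscr D$ regular if it is uniformly pointed and, in a one-sided sense, uniformly continuous (Definition 2.5). Under the standing assumptions of Section 3, traps exist for all problems of a given type and all $\varepsilon>0$ if and only if $\varphi$ satisfies the corresponding condition below. In line (b), necessity is proved for $m\ge3$.

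| | Structure | Image sets | Condition as $s\downarrow0$ |
|---|---|---|---|
| (a) | regular | at most $J$ points | $\liminf\varphi(s)/s>0$ |
| (b) | regular | arbitrary | $\varphi(s)/s\to\infty$ |
| (c) | general | at most $J$ points | $\liminf\varphi(s)/s^{1/(Jm)}>0$ |
| (d) | general | convex | $\varphi(s)(\log\frac1s)^{2/(m-1)}\to\infty$ |
| (e) | general | arbitrary | $\varphi(s)(\log\frac1s)^{1/(m-1)}\to\infty$ |

Line (a) is Ekeland's principle with its usual linear cost, with neither nested domination sets nor a common pointed cone containing them. Line (b) shows that the restriction on the image sets in (a) cannot be dropped. Line (e) shows that in general not even a Hölder cost is enough.

Two ideas replace transitivity. First, acyclicity prevents an improving sequence from approaching an earlier image set, so metric entropy bounds the number of its large improvements. Second, for finite image sets and regular structures, an argument on several scales merges many small improvements into one large improvement.

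Section 2 contains the definitions, and Section 3 proves the variational principle. Section 4 proves that the five conditions are sharp. Section 5 returns to changing jobs.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Throughout, $m\ge2$, $\Theta=\mathbb R^m_+$, $k=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm.

**Definition 2.1** (quasimetrics). A quasimetric on $X$ is a function $q:X\times X\to[0,\infty)$ that satisfies the triangle inequality and vanishes exactly on the diagonal. A point $x$ is a *forward-limit* of $\{x_n\}$ if $q(x_n,x)\to0$. The sequence is *forward-Cauchy* if $\sup_jq(x_n,x_{n+j})\to0$. The space is *forward-complete* if each forward-Cauchy sequence has a forward-limit.

**Definition 2.2** (domination structures and gains). As in [5], a *domination set* is a set $D\ni0$ with $D+D\subseteq D$. It need not be a cone. A *domination structure* assigns a domination set $\mathscr D(x)$ to each $x\in X$. We always assume $\Theta\subseteq\mathscr D(x)$. For $F:X\rightrightarrows\mathbb R^m$ with nonempty values, the *gain* of the move from $x$ to $u$ is
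$$\gamma(x,u):=\sup\{t\in\mathbb R: F(x)\subseteq F(u)+tk+\mathscr D(x)\}.$$

Up to sign, this is the extension of Gerstewitz's scalarization function [10] to pairs of sets. The defining inclusion holds for every $t<\gamma(x,u)$. Since $\mathscr D(x)+\Theta\subseteq\mathscr D(x)$, we have
$$F(u)+hk\subseteq F(v)+\Theta\ \Longrightarrow\ \gamma(x,v)\ge\gamma(x,u)-h.\tag{2.1}$$

**Definition 2.3** (acyclicity). A finite or infinite sequence $\{x_n\}$ is an *improving chain* if $\gamma(x_n,x_{n+1})>0$ for all $n$. The pair $(F,\mathscr D)$ is *acyclic* if no improving chain $x_0,\dots,x_N$ with $N\ge1$ has $x_N=x_0$.

**Definition 2.4** (worthwhile transitions and traps). A *resistance function* is an increasing homeomorphism $\varphi$ of $[0,\infty)$. We write $\psi=\varphi^{-1}$. Given $\varepsilon>0$, a move from $x$ to $u\ne x$ is *worthwhile* if
$$F(x)\subseteq F(u)+\varepsilon\varphi(q(x,u))k+\mathscr D(x).$$
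A *worthwhile transition* is a finite or infinite sequence $\{x_n\}$ of successive worthwhile moves. Its *length* is $\sum_nq(x_n,x_{n+1})$. An *$\varepsilon$-trap* is a point from which no move is worthwhile.

Thus $x_*$ is an $\varepsilon$-trap exactly when it is a strict minimizer, in the sense of [5], of $F(\cdot)+\varepsilon\varphi(q(x_*,\cdot))k$. Every worthwhile transition is an improving chain.

**Definition 2.5** (regular structures). The structure $\mathscr D$ is *regular* if there are $\kappa\in(0,1]$ and a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that:

(R1) for each $x$ there is a unit vector $p(x)$ with $\langle p(x),y\rangle\ge\kappa|y|$ for all $y\in\mathscr D(x)$;

(R2) if an improving chain leads from $x$ to $u$, then $y+\omega(q(x,u))|y|k\in\mathscr D(x)$ for all $y\in\mathscr D(u)$.

The vector $p(x)$ may vary with $x$. Condition (R2) holds for every uniformly continuous field of cones. Under (1.1) it holds with $\omega=0$.

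The next proposition gives a convenient test for the semicontinuity assumption used below.

**Proposition 2.1.** *Let $F$ have bounded values, and let $x_n,x\in X$. Suppose that for each $\delta>0$ and each $y\in\mathscr D(x)$ we have, for all large $n$,*
$$F(x_n)+\delta k\subseteq F(x)+\Theta\qquad\text{and}\qquad y+\delta k\in\mathscr D(x_n).$$
*Then $\gamma(x,u)\le\liminf_n\gamma(x_n,u)$ for all $u\in X$.*

*Proof.* Let $t<\gamma(x,u)$. Then $F(x)\subseteq F(u)+tk+B$ for a bounded set $B\subseteq\mathscr D(x)$. Applying the second hypothesis to a finite $\delta$-net of $B$ gives $B+2\delta k\subseteq\mathscr D(x_n)$ for large $n$. Hence $F(x_n)\subseteq F(u)+(t-3\delta)k+\mathscr D(x_n)$ for large $n$. ∎

We use one external result, and only for line (d).

**Lemma 2.1** (Bronshtein [7]). *There is $C_m$ such that, for $0<\delta\le1$, the nonempty compact convex subsets of $[0,1]^m$ can be divided into at most $\exp(C_m\delta^{-(m-1)/2})$ classes, each of Hausdorff diameter less than $\delta$.*

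## 3. EKELAND'S VARIATIONAL PRINCIPLE

Our standing assumptions are the following.

**(H1)** $(X,q)$ is a quasimetric space, and $\mathscr D$ is a domination structure with $\Theta\subseteq\mathscr D(x)$ for all $x$.

**(H2)** The values of $F$ are nonempty and lie in a fixed translate of $[0,M]^m$, where $M>0$.

**(H3)** The pair $(F,\mathscr D)$ is acyclic.

**(H4)** Every infinite forward-Cauchy improving chain $\{x_n\}$ has a forward-limit $x_*$ such that $\gamma(x_*,u)\le\limsup_n\gamma(x_n,u)$ for all $u\in X$.

Assumption (H4) holds if $X$ is forward-complete and the hypotheses of Proposition 2.1 hold whenever $q(x_n,x)\to0$. In the proofs of this section we translate $F$ so that its values lie in $[0,M]^m$.

We first show that large gains are rare.

**Proposition 3.1.** *Let (H1)–(H3) hold, and let $\{x_n\}$ be an improving chain with gains $t_n=\gamma(x_n,x_{n+1})$. Then $t_n\le M$. For $0<h\le M$, let $\nu(h)$ be the number of indices with $t_n>h$. Then:*

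(i) $\nu(h)\le4^{(M/h+2)^{m-1}}$;

(ii) *if $F$ has convex values, then $\nu(h)\le\exp(C_m(M/h)^{(m-1)/2})$;*

(iii) *if each value of $F$ has at most $J$ points, then $\sum_nt_n^{Jm}\le(2M)^{Jm}$.*

*Proof.* Acyclicity gives $\gamma(x_n,x_j)\le0$ for $j\le n$. By (2.1),
$$j\le n\ \text{ and }\ F(x_{n+1})+hk\subseteq F(x_j)+\Theta\ \Longrightarrow\ t_n\le h.\tag{3.1}$$
Taking $h=M$ gives $t_n\le M$.

(i) Put $N=\lceil M/h\rceil$ and
$$U(x):=\{v\in\{0,\dots,N\}^m:hv\in F(x)+\Theta\}.$$
Rounding coordinates upward shows that $U(u)=U(x)$ implies $F(u)+hk\subseteq F(x)+\Theta$. By (3.1), the sets $U(x_{n+1})$ with $t_n>h$ are therefore distinct.

These sets are upward closed in the grid, and we count them in the standard way (compare [16]). Fixing the last $m-2$ coordinates gives $(N+1)^{m-2}$ planar slices. Each slice is described by a monotone lattice path, for which there are at most $4^{N+1}$ choices. Hence $\nu(h)\le4^{(N+1)^{m-1}}$.

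(ii) If the closures of $F(x_{n+1})$ and $F(x_j)$ are at Hausdorff distance less than $h$, the inclusion in (3.1) holds. Apply Lemma 2.1 with $\delta=h/M$.

(iii) List the points of $F(x_n)$, with repetitions if necessary, as a vector $w_n\in[0,M]^{Jm}$. Consider the open cubes $w_{n+1}+(0,t_n)^{Jm}\subseteq[0,2M]^{Jm}$. If the cubes with indices $i<n$ meet, then $w_{i+1}\le w_{n+1}+(h,\dots,h)$ for some $h<t_n$. This contradicts (3.1) with $j=i+1$. So the cubes are disjoint, and comparing volumes proves the claim. ∎

For a worthwhile transition, write $s_n=q(x_n,x_{n+1})$ and $\ell(a,b)=\sum_{a\le n<b}s_n$. An interval of indices $[a,b]$ is an *$r$-window* if $\ell(a,b-1)<r\le\ell(a,b)$. The next result is our substitute for transitivity.

**Proposition 3.2.** *Let (H1) and (H2) hold, let $\varepsilon>0$, and assume line (a) or line (b) of the table. There are $r_0,h>0$, depending only on $m,M,\varepsilon,\varphi,\kappa,\omega$ and, in (a), on $J$, such that every $r_0$-window of a worthwhile transition contains indices $a<b$ with $\gamma(x_a,x_b)\ge h$.*

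*Proof.* Choose $r_0$ with $\omega(r_0)\le\kappa/(4\sqrt m)$, and fix an $r_0$-window $[a_0,b_0]$. All intervals below lie in this window.

*Step 1: threads.* Choose maps $\pi_n:F(x_n)\to F(x_{n+1})$ such that $y-\pi_n(y)-\varepsilon\varphi(s_n)k\in\mathscr D(x_n)$. A *thread* on $[a,b]$ is a sequence with $y_a\in F(x_a)$ and $y_{n+1}=\pi_n(y_n)$. Its *residuals* are
$$d_n:=y_n-y_{n+1}-\varepsilon\varphi(s_n)k\in\mathscr D(x_n),\qquad a\le n<b.$$
Two threads that meet coincide from then on.

Put $p=p(x_{a_0})$. By (R2), $d_n+\omega(r_0)|d_n|k\in\mathscr D(x_{a_0})$. Then (R1) gives
$$\langle p,d_n\rangle\ge\big(\kappa-2\sqrt m\,\omega(r_0)\big)|d_n|\ge\tfrac\kappa2|d_n|.$$
Moreover, $\langle p,k\rangle\ge\kappa\sqrt m$ and $\langle p,y_a-y_b\rangle\le\sqrt mM$. Summing along a thread, we obtain
$$\varepsilon\sum_n\varphi(s_n)\le\frac M\kappa,\qquad\sum_n|d_n|\le V:=\frac{2\sqrt mM}\kappa.\tag{3.2}$$
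Applying (R2) at $x_a$, and using that $\mathscr D(x_a)$ is closed under addition, we also obtain
$$y_a\in y_b+\Big(\varepsilon\sum_{a\le n<b}\varphi(s_n)-\sum_{a\le n<b}\omega(\ell(a,n))|d_n|\Big)k+\mathscr D(x_a).\tag{3.3}$$

*Step 2: line (b).* Choose $\delta>0$ such that $\varepsilon\varphi(s)>Ms/(\kappa r_0)$ for $0<s\le\delta$. By (3.2), some step of the window exceeds $\delta$. Its gain is at least $h:=\varepsilon\varphi(\delta)$.

*Step 3: line (a).* Choose $\beta>0$ with $\varepsilon\varphi(s)\ge\beta s$ on $[0,r_0]$. For $j=0,\dots,J$, successively choose positive numbers $\rho_j\le r_j/4$ and $r_{j+1}\le\rho_j/2$ such that
$$\omega(\rho_j)\le\frac{\beta r_j}{16JV},\qquad\omega(r_{j+1})\le\frac{\beta\rho_j}{4V}.$$
Put $\delta=r_{J+1}$ and $h=\beta\delta$. A step longer than $\delta$ has gain at least $h$, so we may assume that all steps in the window are at most $\delta$.

Let $j\in\{0,\dots,J+1\}$ be the largest number for which some $r_j$-window $I$ carries $j$ threads, no two of which meet on $I$. The value $j=0$ qualifies. Since each image set has at most $J$ points, $j\le J$.

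Cut $I$ from the left into consecutive $\rho_j$-windows. Each has length at most $2\rho_j$, and the remainder has length less than $\rho_j$. So there are at least $r_j/(4\rho_j)$ of them. By (3.2), on one of them, say $[a,b]$, the norms of the residuals of all $j$ threads add up to at most $4JV\rho_j/r_j$.

Let $[a,c]\subseteq[a,b]$ be the $r_{j+1}$-window starting at $a$, and consider any thread on $[a,b]$. By maximality of $j$, it meets one of the $j$ threads on $[a,c]$. It therefore coincides with that thread on $[c,b]$. Splitting the sum at $c$, we get
$$\sum_{a\le n<b}\omega(\ell(a,n))|d_n|\le\omega(r_{j+1})V+\omega(\rho_j)\frac{4JV\rho_j}{r_j}\le\frac{\beta\rho_j}2.$$
The first term in the parentheses in (3.3) is at least $\beta\rho_j$. Since every point of $F(x_a)$ starts a thread, $\gamma(x_a,x_b)\ge\beta\rho_j/2\ge h$. ∎

We can now prove the variational principle.

**Theorem 3.1** (Ekeland's principle for acyclic domination structures). *Let (H1)–(H4) hold, let $\varphi$ be a resistance function, and assume one of the following, with limits taken as $s\downarrow0$:*

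(a) *$\mathscr D$ is regular, each $F(x)$ has at most $J$ points, and $\liminf\varphi(s)/s>0$;*

(b) *$\mathscr D$ is regular and $\varphi(s)/s\to\infty$;*

(c) *each $F(x)$ has at most $J$ points and $\liminf\varphi(s)/s^{1/(Jm)}>0$;*

(d) *each $F(x)$ is convex and $\varphi(s)(\log\frac1s)^{2/(m-1)}\to\infty$;*

(e) *$\varphi(s)(\log\frac1s)^{1/(m-1)}\to\infty$.*

*For every $\varepsilon>0$ there is $R<\infty$, depending only on $m,M,\varepsilon,\varphi$ and, where they occur, on $J,\kappa,\omega$, such that:*

(i) *every worthwhile transition has length at most $R$;*

(ii) *from every $x_0\in X$ there is a worthwhile transition that ends at, or forward-converges to, a point $x_*$ with $q(x_0,x_*)\le R$ and*
$$\gamma(x_*,u)\le\varepsilon\varphi(q(x_*,u))\qquad\text{for all }u\in X.\tag{3.4}$$

*The point $x_*$ is an $\varepsilon'$-trap for every $\varepsilon'>\varepsilon$. In particular, $\varepsilon$-traps exist for all $\varepsilon>0$.*

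*Proof.* (i) Let $t_n$ be the gains of the transition. Then $s_n\le\psi(t_n/\varepsilon)\le\psi(M/\varepsilon)$.

In cases (a) and (b), take $r_0$ and $h$ from Proposition 3.2, decreasing $h$ so that $h\le M$. Cut any finite part of the transition into consecutive $r_0$-windows and a remainder of length less than $r_0$. In each window select $a<b$ with $\gamma(x_a,x_b)\ge h$, and delete the points strictly between them. What remains is an improving chain with a gain of at least $h$ for each window. By Proposition 3.1(i), there are at most $4^{(2M/h+2)^{m-1}}$ windows. Each has length at most $r_0+\psi(M/\varepsilon)$, which proves (i).

In case (c), there is $C$ with $\psi(t/\varepsilon)\le Ct^{Jm}$ on $[0,M]$. Apply Proposition 3.1(iii).

In cases (d) and (e), put $\sigma=(m-1)/2$ and $\sigma=m-1$, respectively. Proposition 3.1 gives $\nu(h)\le\exp(C(M/h)^\sigma)$, with $C$ depending only on $m$. Grouping the gains dyadically yields
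$$\sum_ns_n\le\sum_{i\ge0}\exp\big(C2^{(i+1)\sigma}\big)\,\psi(2^{-i}M/\varepsilon).$$
The hypothesis on $\varphi$ says that $t^\sigma\log(1/\psi(t))\to\infty$ as $t\downarrow0$. Hence the series converges.

(ii) Put $S(x)=\{u:\gamma(x,u)>\varepsilon\varphi(q(x,u))\}$. By (H3), $x\notin S(x)$, so every move from $x$ into $S(x)$ is worthwhile. If $S(x_n)=\emptyset$, stop and put $x_*=x_n$. Otherwise choose $x_{n+1}\in S(x_n)$ with
$$t_n:=\gamma(x_n,x_{n+1})\ge\tfrac12\sup\{\gamma(x_n,u):u\in S(x_n)\}.$$
This is possible because the supremum is at most $M$.

Suppose that the process does not stop. By (i), the sequence is forward-Cauchy. Let $x_*$ be given by (H4). The triangle inequality yields $q(x_0,x_*)\le R$.

If (3.4) fails at $u$, choose $t$ with $\varepsilon\varphi(q(x_*,u))<t<\gamma(x_*,u)$. Since $q(x_n,u)\le q(x_n,x_*)+q(x_*,u)$, we have
$$\varepsilon\varphi(q(x_n,u))<t<\gamma(x_n,u)$$
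for infinitely many $n$. For these $n$ we have $u\in S(x_n)$, and so $t_n>t/2>0$. This contradicts Proposition 3.1(i).

Finally, (3.4) excludes every worthwhile move from $x_*$ for a parameter $\varepsilon'>\varepsilon$. ∎

**Remark 3.1** (the assumptions). (a) Acyclicity is necessary for conclusion (i) to hold for all $\varepsilon$, provided that no $\mathscr D(x)$ equals $\mathbb R^m$. Indeed, if $\gamma(x,x)>t>0$, iteration gives $F(x)\subseteq F(x)+ntk+\mathscr D(x)$ for all $n$, which forces $\mathscr D(x)=\mathbb R^m$. An improving cycle through at least two distinct points is worthwhile for small $\varepsilon$ and can be repeated forever.

(b) Suppose that all $\mathscr D(x)$ contain a fixed convex cone $K$ with $\Theta\setminus\{0\}\subseteq\operatorname{int}K$. For transitions from a given $x_0$, the boundedness in (H2) can then be replaced by $F(X)\subseteq\Theta$. To see this, choose $C\ge1$ such that $y\in w+K$ whenever $y\in\Theta$ and $|y|\ge C|w|$. Fix $y_0\in F(x_0)$. If $x$ lies on an improving chain from $x_0$, then $\gamma(x,x_0)\le0$. So $F(x)$ contains a point $w\notin y_0+k+K$, and $|w|<C|y_0+k|$. Intersecting $F(x)$ with the ball of radius $C^2|y_0+k|$ therefore leaves $F(x)+K$ unchanged, and the proof applies.

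**Remark 3.2** (comparisons with existing results). (a) In our setting, (1.1) implies (H3) when no $\mathscr D(x)$ equals $\mathbb R^m$, because a cycle would give $\gamma(x,x)>0$. Together with the completeness and semicontinuity assumptions of [5], imposed on all of $X$, it also implies (H4). On the other hand, [5] allows arbitrary linear image spaces and a weaker boundedness condition, and it reaches the trap in one move. We claim only that $x_*$ is reached by a transition.

(b) The nearly greedy choice in the proof of (ii) is a classical device. For a related use of orbits of nontransitive maps, see [14]. The new part is the length estimate (i).

## 4. SHARPNESS OF THE CONDITIONS

In this section we use the linear coordinates
$$z=\frac1m\sum_iy_i,\qquad\xi=\frac{y-zk}{4m}\in k^\perp\cong\mathbb R^{m-1}.$$
Then $k=(0,1)$ and $\Theta\subseteq K_4$, where $K_c:=\{(\xi,z):z\ge c|\xi|\}$.

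### 4.1. Failure of the linear cost for Lipschitz data

**Proposition 4.1.** *Let $m\ge3$, and let $X=[0,\infty)$ carry its usual metric. There are a compact-valued map $F$, Lipschitz for the Hausdorff distance, and a regular structure of closed convex cones, with linear $\omega$, that satisfy (H1)–(H4) and have the following property: for each $x$,*
$$\gamma(x,x+s)\ge s/300\qquad\text{for all sufficiently small }s>0.$$

*Proof.* Put $e(x)=(\cos x,\sin x,0,\dots,0)\in\mathbb R^{m-1}$ and
$$N_x(\xi)=|\xi|+\tfrac32\langle\xi,e(x)\rangle,\qquad G_x(\xi,z)=z-N_x(\xi),\qquad\mathscr D(x)=\{G_x\ge0\}.$$
These cones contain $K_4$. On $\mathscr D(x)$, the linear form $z-\frac32\langle\xi,e(x)\rangle$ is at least $\max\{|\xi|,\frac25|z|\}$, which gives (R1). The estimate $|N_x(\xi)-N_u(\xi)|\le\frac32|x-u||\xi|$ gives (R2).

Let $\alpha=\pi/6$, $\eta=1/100$, $\delta(x)=\eta\exp(-x)$, and $H=N_0(e(-\alpha)-\eta e(-\pi/2))$. Let $F(x)$ consist of one point and one arc:
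$$c_x=\big(\eta e(x-\tfrac\pi2),-H\big),\qquad b_x(a)=\big(e(x-\alpha+a),\ \delta(x)+\eta a\big),\quad0\le a\le\alpha.$$
This map is bounded and Lipschitz, and Proposition 2.1 gives (H4). Moreover,
$$\gamma(x,u)=\inf_{y\in F(x)}\sup_{v\in F(u)}G_x(y-v),\qquad G_x(b_x(0)-c_x)=\delta(x).$$

*Small forward moves have the stated gain.* For small $s>0$,
$$G_x(c_x-c_{x+s})=\eta\big(\tfrac32\sin s-2\sin\tfrac s2\big)\ge\eta s/3.$$
For $a\ge s$, we have $G_x(b_x(a)-b_{x+s}(a-s))\ge\eta s$. For $0\le a<s$, the number $G_x(b_x(a)-c_{x+s})$ tends uniformly to $\delta(x)>0$ as $s\downarrow0$. Hence $\gamma(x,x+s)\ge\eta s/3$ for small $s$.

*The pair is acyclic.* It suffices to show that $\gamma(x,u)\le0$ for $u\le x$. Let $\theta\in(-\pi,\pi]$ be congruent to $u-x$ modulo $2\pi$.

By concavity, $\frac32(\cos(\alpha-a)-\cos\alpha)\ge0.38a$ on $[0,\alpha]$. The function $a\mapsto|e(a-\alpha)-\eta e(-\pi/2)|$ is $2\eta$-Lipschitz. Therefore $G_x(b_x(a)-c_x)\le\delta(x)-a/3$. Since $N_x$ is $\frac52$-Lipschitz,
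$$G_x(b_x(a)-c_u)\le\delta(x)-a/3+3\eta|\theta|.\tag{4.1}$$

For $a,a'\in[0,\alpha]$, put $\tau=\theta+a'-a$ and $v=e(x-\alpha+a)-e(u-\alpha+a')$. We have $\langle v,e(x-\alpha+a)\rangle\ge0$, and $e(x-\alpha+a)$ makes an angle of at most $\pi/6$ with $e(x)$. Hence $\langle v,e(x)\rangle\ge-|v|/2$, and so $N_x(v)\ge|v|/4$. Since $|\tau|\le7\pi/6$, we also have $|v|=2\sin(|\tau|/2)\ge|\tau|/2$. Using $a-a'=\theta-\tau$, we obtain
$$G_x(b_x(a)-b_u(a'))\le\delta(x)-\delta(u)+\eta\theta-|\tau|/9.\tag{4.2}$$

If $\eta\theta\le\delta(u)-\delta(x)$, take $a=\alpha$. The right sides of (4.1) and (4.2) are then nonpositive for all $a'$.

Otherwise $\theta>0$, so $u\le x-\pi$ and $\delta(x)\le\delta(u)-\delta(x)<\eta\theta$. Take $a=\theta/6\le\alpha$. The right side of (4.1) is at most $(4\eta-\frac1{18})\theta<0$. Since $\tau\ge5\theta/6$, the right side of (4.2) is at most $(\eta-\frac5{54})\theta<0$.

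In both cases $\gamma(x,u)\le0$. ∎

### 4.2. Discrete constructions

A *state* is a pair $(A,D)$ consisting of a nonempty compact set and a domination set $D\supseteq\Theta$. For a sequence of states, put
$$\gamma(n,j)=\sup\{t:A_n\subseteq A_j+tk+D_n\}.$$
To prove $\gamma(n,j)\le0$, it suffices to find a *witness*: a point of $A_n$ that lies outside $A_j+tk+D_n$ for all $t>0$.

**Lemma 4.1.** *Let $(A_n,D_n)_{n\ge0}$ be states with uniformly bounded sets $A_n$. Suppose that $\gamma(n,j)\le0$ for $j\le n$, that $\gamma(n,n+1)\ge t_n\ge0$, and that $\sum_n\psi(t_n)=\infty$. Then there is a problem on a closed subset of $\mathbb R$ that satisfies (H1)–(H4) and has no $1$-trap. Its values are translates of the $A_n$, and its domination sets are the $D_n$.*

*Proof.* Put $x_n=\sum_{i<n}\psi(t_i+2^{-i-2})$, $X=\{x_n\}$, $F(x_n)=A_n+2^{-n}k$, and $\mathscr D(x_n)=D_n$. Then
$$\gamma(x_n,x_j)=\gamma(n,j)+2^{-n}-2^{-j}.$$
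Improving moves increase the index, which gives (H3). Since $x_n\to\infty$, (H4) holds vacuously. Finally, $\gamma(x_n,x_{n+1})\ge t_n+2^{-n-1}>\varphi(x_{n+1}-x_n)$. ∎

**Proposition 4.2.** *If $\varphi$ violates the growth condition in (e), there are states as in Lemma 4.1 that use only two closed convex cones. If $\varphi$ violates the condition in (d), there are such states with convex sets $A_n$.*

*Proof.* Let $\sigma=m-1$ in case (e) and $\sigma=(m-1)/2$ in case (d). Since the condition fails, there are $\Lambda>0$ and positive numbers $h_r$, $r\ge1$, with
$$\sum_rh_r\le1,\qquad\psi(h_r)\ge\exp(-\Lambda h_r^{-\sigma}).$$
Put $z_0=0$ and $z_r=-(h_1+\dots+h_r)$. Fix $\rho\ge1$ with $(\rho/4)^\sigma\ge1+\Lambda/\log2$.

In case (e), let $P=0$ and $\eta_r=2h_r$. In case (d), let $P(\xi)=|\xi|^2/(4\rho)$ and $\eta_r=2\sqrt{\rho h_r}$. Using subsets of a separated set on a curved surface is the familiar device for bounding the entropy of convex sets from below [7, 8].

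Let $E_r$ be a maximal $\eta_r$-separated subset of the ball $|\xi|\le\rho$. A volume comparison gives $\#E_r\ge(\rho/\eta_r)^{m-1}\ge(\rho/(4h_r))^\sigma$. Therefore
$$(2^{\#E_r}-1)\,\psi(h_r)\ge1.\tag{4.3}$$

Write $B(S,z)=\{(\xi,P(\xi)+z):\xi\in S\}$, and put
$$K=K_{1/2},\qquad L=\{z+\xi_1\ge0\},\qquad c=(-12\rho e_1,9\rho).$$
For $r=1,2,\dots$, run through the nonempty sets $S\subseteq E_r$ in order of nondecreasing cardinality. For each $S$, append the two states
$$\big(B(S,z_{r-1})\cup\{c\},\ K\big),\qquad\big(B(S,z_r)\cup\{c\},\ L\big).$$
In case (d), replace the sets by their convex hulls.

Every point $w$ of the sets $B(\cdot,\cdot)$ used here has $|\xi|\le\rho$ and $|z|\le\rho$. Consequently,
$$w\in c+L,\qquad c\in w+k+K.\tag{4.4}$$
By the first relation, the gain from an $L$-state to any state is $0$. By the second, the gain from a $K$-state of round $r$ to its successor is at least $h_r$. The required divergence now follows from (4.3).

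It remains to compare the $K$-state indexed by $(r,S)$ with itself or with an earlier state, built on some $B(S',z')$. By (4.4), the set of the latter state lies in $B(S',z')+K$, or in its convex hull in case (d). There are two possibilities.

- If $z'\ge z_{r-1}$, choose any $\xi\in S$.
- Otherwise $z'=z_r$ and $S'$ precedes $S$ in round $r$. Choose $\xi\in S\setminus S'$, so that $|\xi-\xi'|\ge\eta_r$ for all $\xi'\in S'$.

We claim that $w=(\xi,P(\xi)+z_{r-1})$ is a witness. In case (e), this follows from $z_{r-1}-z'\le|\xi-\xi'|/2$ for all $\xi'\in S'$. In case (d), use the linear form $\lambda(\zeta,z)=z-\langle\xi,\zeta\rangle/(2\rho)$. It is nonnegative on $K$, it satisfies $\lambda(k)=1$, and for $\xi'\in S'$,
$$\lambda(\xi',P(\xi')+z')-\lambda(w)=z'-z_{r-1}+\frac{|\xi-\xi'|^2}{4\rho}\ge0.$$
This proves the claim. ∎

**Proposition 4.3.** *If $\varphi$ violates the growth condition in (c), there are states as in Lemma 4.1 whose sets have at most $J$ points. If $\varphi$ violates the condition in (a), there are such states with singletons and with $D_n=\Theta$.*

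*Proof.* Let $\sigma=Jm$ in case (c) and $\sigma=1$ in case (a). The ratio $\psi(h/2)/h^\sigma$ is unbounded as $h\downarrow0$. For $i\ge1$, choose $0<\tau_i\le4^{-i}$ with $\psi(\tau_i/2)\ge4^i\tau_i^\sigma$, and repeat $\tau_i$ exactly $\lceil4^{-i}/\tau_i\rceil$ times. This produces numbers $h_r\in(0,\frac14]$ with
$$\sum_rh_r\le1,\qquad\sum_rh_r^{1-\sigma}\psi(h_r/2)=\infty.\tag{4.5}$$
Define $z_r$ as before. In case (a), the states $(\{z_nk\},\Theta)$ suffice.

For (c), we describe round $r$, writing $h=h_r$. Let
$$E=3h\mathbb Z^{m-1}\cap[0,1]^{m-1},\qquad Q=E\times\big(1+(3h\mathbb Z\cap[0,1])\big).$$
Order $E$ arbitrarily, and order $Q$ so that the height $z$ is nonincreasing. Run lexicographically through the tuples $(\xi,g_2,\dots,g_J)\in(E\setminus\{0\})\times Q^{J-1}$. There are at least $\frac12(3h)^{1-Jm}$ of them. For each tuple, put
$$B=\{g_i+(10ie_1,0):2\le i\le J\},$$
$$o=(0,z_r),\quad a=(-2e_1,z_{r-1}),\quad b=(\xi+he_1,z_{r-1}),\quad c=(\xi,z_r).$$
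Append the four states

1. $\big(\{o\},\ \{(\zeta,z):z+h\zeta_1/2\ge0\}\big)$;
2. $\big(\{a\},\ K_1+\{0,1,2,\dots\}(a-b)\big)$;
3. $\big(\{b\}\cup B,\ K_{1/2}\big)$;
4. $\big(\{c\}\cup(B-hk),\ \{z\ge0\}\big)$.

The gains to their successors are at least $0,0,h/2,0$, respectively. So (4.5) gives the required divergence.

To find witnesses, note that all points used so far have height at least $z_r$ and first coordinate at least $-2$. Those of height less than $z_{r-1}$ belong to $E\times\{z_r\}$. It follows that $o$ is a witness in state 1 and $c$ is a witness in state 4.

In state 2, the points $a+j(b-a)$, $j=0,1,2,\dots$, have height $z_{r-1}$. Their first coordinate is $-2$, or $\xi_1+h$, or at least $2$. Their horizontal distance from $E$ is therefore at least $h$. None of them lies in $y+tk+K_1$ for a used point $y$ and $t>0$. Thus $a$ is a witness.

In state 3, the horizontal distance from $b$ to $E\setminus\{\xi\}$ is at least $2h$. So $b$ is a witness against every state up to the present one that does not contain $c$. An earlier state containing $c$ is a state 4 of the same round, with an earlier tuple $(\xi,g_2',\dots,g_J')$. At the first index $i$ where the tuples differ, $g_i'$ precedes $g_i$. Either $g_i'$ is higher than $g_i$ by at least $3h$, or it has the same height and is at distance at least $3h$. In both cases $g_i\notin g_i'-hk+K_{1/2}$. All other points of that earlier state are at horizontal distance at least $9$ from $g_i+(10ie_1,0)$, with height difference at most $3$. Hence $g_i+(10ie_1,0)$ is a witness. ∎

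**Theorem 4.1** (sharpness). *Suppose that a resistance function $\varphi$ violates the growth condition in one of the lines (a)–(e), with $m\ge3$ in line (b). Then there is a problem with the structure and image sets specified in that line that satisfies (H1)–(H4) and has no $\varepsilon$-trap for some $\varepsilon>0$. Its domain is a closed subset of $\mathbb R$, and its values are compact.*

*Proof.* For (a), (c), (d) and (e), combine Lemma 4.1 with Propositions 4.2 and 4.3. The constant structure $\Theta$ used for (a) is regular.

For (b), choose a finite $\Lambda>\liminf_{s\downarrow0}\varphi(s)/s$ and put $\varepsilon=1/(400\Lambda)$. In the problem of Proposition 4.1, each $x$ admits arbitrarily small $s>0$ with $\varepsilon\varphi(s)<s/400<\gamma(x,x+s)$. So no point is an $\varepsilon$-trap. ∎

**Remark 4.1.** The example for (c) uses a nonconic domination set, as the framework of [5] permits. We have not decided whether the condition in (b) is necessary when $m=2$, or when the values are required to be convex.

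## 5. APPLICATIONS TO CHANGING JOBS

In the model of [5], $X$ is a set of cities, and $F(x)$ lists the vectors of $m$ dissatisfactions attached to the jobs offered in $x$. The set $\mathscr D(x)$ describes the worker's current priorities, and $q(x,u)$ is the inconvenience of moving. The disutility of that inconvenience is our resistance $\varphi(q(x,u))$, which is taken to be linear in [5].

Assume (H1), (H2) and (H4), and that no $\mathscr D(x)$ is the whole space. Our results then answer the question of when a career must settle down.

**Bounded job lists and gradual changes of priorities.** If the structure is regular and each city offers at most $J$ jobs, linear resistance suffices. Careers have bounded total inconvenience for every $\varepsilon>0$ if and only if the worker has no improving cycle. In that case, from every city some career approaches a position that no move improves by more than its cost.

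**Unrestricted job lists.** With three or more goals, a worker without improving cycles may have no trap under linear resistance. This can happen even when opportunities and priorities vary in a Lipschitz way. For regular structures, traps are guaranteed exactly when the resistance per unit of inconvenience becomes infinite for small moves.

**Abrupt changes of priorities.** Without regularity, the necessary resistance depends on how varied the offers can be. It is of order $s^{1/(Jm)}$ for at most $J$ offers per city, and logarithmic for unrestricted offers. Alternating between just two sets of priorities already forces the logarithmic condition.

## REFERENCES

[1] H. Attouch, A. Soubeyran, Worthwhile-to-move behaviors as temporary satisficing without too many sacrificing processes, arXiv:0905.1238.

[2] T.Q. Bao, G. Eichfelder, B. Soleimani, C. Tammer, Ekeland's variational principle for vector optimization with variable ordering structure, J. Convex Anal. 24 (2017), 393–415.

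[3] T.Q. Bao, B.S. Mordukhovich, A. Soubeyran, Variational analysis in psychological modeling, J. Optim. Theory Appl. 164 (2015), 290–315.

[4] T.Q. Bao, B.S. Mordukhovich, A. Soubeyran, C. Tammer, Vector optimization with domination structures: variational principles and applications, Set-Valued Var. Anal. 30 (2022), 695–729.

[5] T.Q. Bao, A. Soubeyran, Variational principles in set optimization with domination structures and application to changing jobs, J. Appl. Numer. Optim. 1 (2019), 217–241.

[6] T.C. Bergstrom, Maximal elements of acyclic relations on compact sets, J. Econom. Theory 10 (1975), 403–404.

[7] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976), 393–398.

[8] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227–236.

[9] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

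[10] C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297–320.

[11] T.X.D. Ha, Some variants of the Ekeland variational principle for a set-valued map, J. Optim. Theory Appl. 124 (2005), 187–206.

[12] A.H. Hamel, C. Zălinescu, Minimal element theorems revisited, arXiv:1805.12193.

[13] Y. Han, Cone sequential compactness, weak minimal point sets, and applications to set optimization problems, arXiv:2612.31957.

[14] M. Ivanov, D. Kamburova, N. Zlateva, On Long Orbit Empty Value (LOEV) principle, arXiv:2407.07189.

[15] D. Kuroiwa, On set-valued optimization, Nonlinear Anal. 47 (2001), 1395–1400.

[16] G. Moshkovitz, A. Shapira, Ramsey theory, integer partitions and a new proof of the Erdős–Szekeres theorem, Adv. Math. 262 (2014), 1107–1129.

[17] J.H. Qiu, A pre-order principle and set-valued Ekeland variational principle, J. Math. Anal. Appl. 419 (2014), 904–937.

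[18] M. Walker, On the existence of maximal elements, J. Econom. Theory 16 (1977), 470–474.

[19] P.L. Yu, Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives, J. Optim. Theory Appl. 14 (1974), 319–377.
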